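\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[top=30mm,bottom=25mm,left=22mm,right=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wb}{\overline{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\Noise}{\mathsf{Noise}}
\newcommand{\Shift}{\mathsf{Shift}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\out}{out}
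\DeclareMathOperator{\pth}{path}

\title{\bf Which Robust Recovery Problems Are Quasar-Convex?\\
Statistical Queries, Input Shift, and the Quasar Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasar-convexity is usually established for one loss at a time. We ask which learning problems admit any quasar-convex risk, when the parameter space, the per-sample loss and the decoder can be chosen freely. For the recovery of an element of a finite set from corrupted data, we prove three results.
First, suppose that the data distributions have densities of $L^2$-norm at most $B$ with respect to one reference law, and that a candidate answer can be verified by one expectation with margin $\Delta$. Then every statistical query algorithm yields a $\kappa$-quasar-convex formulation whose dimension, condition number and $1/\kappa$ are polynomial in its complexity, $B$ and $1/\Delta$. The converse also holds. For nondegenerate one-parameter noise, such as replacement corruption, verification is unnecessary and the risk is strongly quasar-convex. These general losses need not be efficiently computable.
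Second, reformulation cannot in general improve $\kappa$. An explicit label-noise problem has a simple strongly quasar-convex loss, while every star-convex formulation, in any dimension, is exponentially ill-conditioned. For a shallower version we determine the best $\kappa$ available at polynomial size, up to logarithmic factors.
Third, the polynomial dependence on $B$ is necessary. When the input distribution may shift, an efficiently learnable and verifiable problem can have only quasar-convex formulations of exponential size.
\end{abstract}

\section{Introduction}\label{sec:intro}

Losses that resist corrupted data are often nonconvex, and their analysis needs a substitute for convexity. Quasar-convexity is a leading candidate, because it constrains the objective only along segments that end at one minimizer and still gives global guarantees for first-order methods.

\begin{definition}[\textbf{(Strong) quasar-convexity} \cite{HMR,HSS,KLA}]\label{def:qc}
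Let $W\subset\R^d$ be convex, $\kappa\in(0,1]$ and $\gamma\ge0$. A function $h:W\to\R$ with a minimizer $\wb$ is $(\kappa,\gamma)$-strongly quasar-convex with center $\wb$ if, for all $w\in W$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:qc}
h(\lambda\wb+(1-\lambda)w)\le\kappa\lambda h(\wb)+(1-\kappa\lambda)h(w)-\lambda\Big(1-\frac{\lambda}{2-\kappa}\Big)\frac{\kappa\gamma}{2}\norm{w-\wb}^2 .
\end{equation}
It is $\kappa$-quasar-convex if this holds with $\gamma=0$, and star-convex if in addition $\kappa=1$.
\end{definition}

Kabgani, Lara and Ahookhosh \cite{KLA} proposed this class as a framework for robust learning. They showed that two objectives for aligning neural representations are strongly quasar-convex and can fail to be star-convex, and they analyzed an inexact high-order proximal-point method for the class. Their landscape results assume that the data can be fitted exactly. Under that assumption least squares recovers the same solution. Their examples therefore leave open how far the framework reaches when the data are corrupted, and whether $\kappa<1$ is ever needed. This leads to the following question:

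\medskip
``\textit{Which robust learning problems can be formulated as quasar-convex risk minimization, and with which constant $\kappa$?}''
\medskip

We study the question for recovery problems, in which an element of a finite set must be identified from corrupted samples. A \emph{formulation} consists of a convex parameter set, a Lipschitz per-sample loss with quasar-convex risk, and a decoder that is correct at all near-minimizers. Its \emph{size} is the largest of its dimension, its condition number and $1/\kappa$ (Definition~\ref{def:form}). The benchmark is the statistical query (SQ) model, which Kearns \cite{Kearns} introduced to describe noise-tolerant learning. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item \textbf{(Quasar-convexity matches statistical queries for bounded densities)} Suppose that all data distributions have densities of $L^2$-norm at most $B$ with respect to one law, and that answers can be verified with margin $\Delta$. An SQ algorithm with $q$ queries of tolerance $\tau$ then yields a formulation of size $\mathrm{poly}(q,1/\tau,B,1/\Delta)$ (Theorem~\ref{thm:complete}). Conversely, every formulation yields an SQ algorithm of complexity polynomial in its size (Proposition~\ref{prop:converse}). This characterizes the finite, well-separated classes of Boolean teachers that have a small formulation under adversarial label noise and a known input law. For nondegenerate one-parameter noise, including the replacement corruption of \cite{KLA} applied to such teachers, we obtain strong quasar-convexity without verification. Both results also hold for empirical risks.

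\item \textbf{(The quasar constant belongs to the problem)} For layered teachers of width $n$ and depth $m$ under label noise of rate at most $\eta\le1/4$, the correlation loss is strongly quasar-convex with $\kappa=1/(12mn)$. Every $\kappa$-quasar-convex formulation, in any dimension, has condition number at least $\frac18\min\{2^m,\kappa e^{\kappa\eta n/12}\}$ (Theorem~\ref{thm:kappa}). Quasar-convex risks are thus exponentially more expressive than star-convex ones. For $m=\lceil\ln^2n\rceil$ and $\eta=1/4$, the best constant at polynomial size is $1/n$ up to logarithmic factors.

\item \textbf{(Input shift is an obstruction)} For $4\le B\le2^{n/8}$ we give a verifiable problem with density bound $B$ that is solved by $n^2$ queries of tolerance $\Omega(n^{-4})$. The least size of a formulation lies between $\Omega(B)$ and $\mathrm{poly}(n,B)$ (Theorem~\ref{thm:shift}). Without a density bound, quasar-convex risk minimization is therefore exponentially weaker than SQ learning.
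\end{itemize}

As in the SQ model, size does not account for computation. The loss of Theorem~\ref{thm:complete} involves a sum of exponentially many terms. The lower bounds apply to all losses, whether or not they are efficiently computable.

\subsection{Related work}

\textbf{Quasar-convex optimization.} Star-convexity was studied in \cite{NP,LV}. Quasar-convexity has been verified for particular models, including linear dynamical systems \cite{HMR}, generalized linear models \cite{WW} and the alignment losses of \cite{KLA}. Its nonsmooth theory is developed in \cite{ABKLY}. Hinder, Sidford and Sohoni \cite{HSS} nearly determined the first-order complexity of minimizing a given smooth quasar-convex function. Such bounds do not exclude a better objective for the same learning task. We know of no earlier lower bound that separates different values of $\kappa$ over all formulations of a task.

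\smallskip\noindent
\textbf{Statistical queries and optimization.} Feldman, Guzm\'an and Vempala \cite{FGV} implemented convex optimization with statistical queries and deduced lower bounds for convex relaxations. Proposition~\ref{prop:converse} adapts their argument. That route gives no lower bound for a problem that is easy for SQ algorithms, as ours are. Other limits of convex surrogates appear in \cite{LS,CMW}. In the opposite direction, Abbe et al.\ \cite{AKMSS} simulate SQ algorithms by gradient descent from a prescribed initialization, without a guarantee on the global landscape. Closest to Theorem~\ref{thm:complete} is Feldman's theorem \cite{Feldman} that classes which are SQ-learnable under a fixed input law can be learned by a monotone local search. We borrow from \cite{Feldman,Szorenyi} the idea of running the learner on the current hypothesis.

\smallskip\noindent
\textbf{Other tools.} We use the regularity argument of \cite{TTV} and Savage's representation of proper scoring rules \cite{Savage}. Our layered teachers iterate the masked parities of \cite{KLNRS}. Lemma~\ref{lem:beta} is a form of the fingerprinting identity for Beta priors, used in differential privacy by Steinke and Ullman \cite{SU}.

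\section{Preliminaries and notation}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, and $\nu[a]=\int a\,d\nu$. All functions of a sample $z\in Z$ are measurable.

\begin{definition}[\textbf{Recovery problem}]\label{def:problem}
A recovery problem consists of a finite set $\Theta$ and disjoint nonempty sets $\cD_\theta$, $\theta\in\Theta$, of probability measures on $Z$. Put $\cD=\bigcup_\theta\cD_\theta$. For $\tau,\Delta\in(0,1]$ and $q,B\ge1$, the problem is
\begin{enumerate}[label=(\textbf{\alph*}),leftmargin=0.8cm]
\item \emph{$(q,\tau)$-learnable} if a deterministic algorithm returns $\theta$ for every $D\in\cD_\theta$ after at most $q$ adaptive queries $a:Z\to[-1,1]$, each answered by an arbitrary number within $\tau$ of $D[a]$;
\item \emph{$B$-dominated} if there is a probability measure $P_0$ with $\norm{dD/dP_0}_{L^2(P_0)}\le B$ for all $D\in\cD$;
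\item \emph{$\Delta$-verifiable} if there are functions $a_\theta:Z\to[-1,1]$ with $D[a_\theta]\le-\Delta$ for $D\in\cD_\theta$ and $D[a_\theta]\ge\Delta$ for $D\in\cD\setminus\cD_\theta$.
\end{enumerate}
\end{definition}

The set $\cD_\theta$ lists the corrupted data distributions that may occur when the truth is $\theta$.

\begin{definition}[\textbf{Quasar-convex formulation}]\label{def:form}
A $\kappa$-quasar-convex formulation consists of a compact convex set $W\subset\R^d$ with nonempty interior and diameter $R$, a bounded loss $\ell(w;z)$ that is $G$-Lipschitz in $w$, a map $\dec:W\to\Theta$, and a number $\varepsilon\in(0,GR]$. For every $\theta$ and $D\in\cD_\theta$, the risk $L_D(w)=D[\ell(w;\cdot)]$ must satisfy:
\begin{enumerate}[label=(\textbf{\roman*}),leftmargin=0.9cm]
\item $L_D$ is $\kappa$-quasar-convex with some center $w_D$;
\item $\dec(w)=\theta$ whenever $L_D(w)\le\min_WL_D+\varepsilon$.
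\end{enumerate}
Its \emph{condition number} is $\cond=GR/\varepsilon$, and its \emph{size} is $\max\{d,\cond,1/\kappa\}$.
\end{definition}

The loss and the decoder do not depend on $D$. The center may depend on $D$ arbitrarily, and the individual losses need not be quasar-convex.

\subsection{Basic properties of formulations}

Given a point $\wb$, we write $\dot h(w)=\frac{d}{dt}h(\wb+t(w-\wb))|_{t=1}$ for the \emph{radial derivative}. The following criterion is standard \cite{HSS,ABKLY}. We include the version that we need.

\begin{lemma}[\textbf{Radial criterion}]\label{lem:radial}
Let $h$ be Lipschitz on a convex set $W$, with minimizer $\wb$. Suppose that
$\dot h(w)\ge\kappa(h(w)-h(\wb))+\frac{\kappa\gamma}{2}\norm{w-\wb}^2$
almost everywhere on each segment from $\wb$. Then \eqref{eq:qc} holds.
\end{lemma}
\begin{proof}
Put $g(t)=h(\wb+t(w-\wb))-h(\wb)$ and $A=\kappa\gamma\norm{w-\wb}^2/(4-2\kappa)$. By hypothesis, $t^{-\kappa}(g(t)-At^2)$ is nondecreasing. Hence $0\le g(t)\le t^\kappa(g(1)-A)+At^2$, and letting $t\downarrow0$ shows that $g(1)\ge A$. Now take $t=1-\lambda$ and use $(1-\lambda)^\kappa\le1-\kappa\lambda$.
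\end{proof}

For a differentiable loss, \eqref{eq:qc} gives
\begin{equation}\label{eq:fo}
\ip{\nabla L_D(w)}{w-w_D}\ge\kappa\big(L_D(w)-\min L_D\big),\qquad w\in W.
\end{equation}

\begin{lemma}[\textbf{Smoothing}]\label{lem:smooth}
For every formulation and $s\in(0,1)$, there is a $G$-Lipschitz loss $\tilde\ell$, continuously differentiable in $w$, such that $|\tilde\ell-\ell|\le sGR$ and the risks of $\tilde\ell$ satisfy \eqref{eq:fo} up to an additive error $5sGR$.
\end{lemma}
\begin{proof}
Let $U$ have a smooth density with compact support in the interior of $W$. Put $w'=(1-s)w+sU$ and $\tilde\ell(w;z)=\E\,\ell(w';z)$. Then $\nabla\tilde L_D(w)=(1-s)\E\nabla L_D(w')$, and \eqref{eq:fo} holds at $w'$ almost surely by Rademacher's theorem. Replacing $w'$ by $w$ outside the gradient costs at most $2sGR$. The factor $1-s$ costs $sGR$, and replacing $L_D$ by $\tilde L_D$ on the right costs $2sGR$.
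\end{proof}

When we analyze an arbitrary formulation, we assume that its loss is continuously differentiable and satisfies \eqref{eq:fo}. Each such argument uses \eqref{eq:fo} with bounded total weight, so the general case follows from Lemma~\ref{lem:smooth} with $s$ sufficiently small.

\begin{proposition}[\textbf{Formulations give SQ algorithms}]\label{prop:converse}
A problem with a $\kappa$-quasar-convex formulation in $\R^d$ is $(q,\tau)$-learnable with $q=O(d\,\cond^2/\kappa^2)$ and $1/\tau=O(\sqrt d\,\cond/\kappa)$.
\end{proposition}
\begin{proof}
Querying the coordinates of $\nabla\ell(w;\cdot)/G$ gives $\nabla L_D(w)$ up to an error $G\tau\sqrt d\le G$. Run $N$ projected gradient steps of size $R/(2G\sqrt N)$ with these estimates. Telescoping $\norm{w_t-w_D}^2$ and using \eqref{eq:fo} gives
\[
\kappa\min_{t\le N}\big(L_D(w_t)-\min L_D\big)\le GR\big(2/\sqrt N+\tau\sqrt d\big).
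\]
The right side is at most $\kappa\varepsilon/2$ for $N=O(\cond^2/\kappa^2)$ and a tolerance as stated. The queries $(\ell(w_t;\cdot)-\ell(w_1;\cdot))/(GR)$ then identify an $\varepsilon$-minimizer, which we decode.
\end{proof}

\section{Motivating examples from robust learning}\label{sec:examples}

\subsection{Boolean teachers with corrupted labels}

Let $f_\theta:X\to\{\pm1\}$, $\theta\in\Theta$, be distinct teachers under a known input law, and let $z=(x,y)$. Let $P_0$ pair $x$ with an independent fair label. Any corruption of the labels has density $1+y\,\E[y\mid x]$ with respect to $P_0$. The next two problems are therefore $\sqrt2$-dominated.

\begin{example}[\textbf{Adversarial label noise}]\label{ex:adv}
Let $\cD_\theta$ contain all laws with the given input marginal and $\Pr(y\ne f_\theta(x))\le\eta$. These sets are disjoint only if any two teachers disagree with probability greater than $2\eta$. If the disagreement is always at least $2\eta+2\Delta$, then $a_\theta=\one\{y\ne f_\theta(x)\}-\eta-\Delta$ shows that the problem is $\Delta$-verifiable.
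\end{example}

\begin{example}[\textbf{Replacement corruption}]\label{ex:repl}
As in the experiments of \cite{KLA}, the label is replaced by that of an independent input, with an unknown probability in $[0,\rho]$, where $\rho<1$. For nonconstant teachers, the sets $\cD_\theta$ are disjoint segments. The means of $yf_\theta(x)$ at the two endpoints of $\cD_\theta$ differ by $\rho\operatorname{Var}f_\theta$.
\end{example}

\subsection{Layered teachers}

A \emph{key} is a tuple $k=(k_1,\dots,k_m)$ of blocks $k_j\in\{\pm1\}^n$. An input $x=(j,i,A)$ has three independent parts. The layer $j$ is uniform in $[m]$. The index $i$ equals $0$ with probability $2/3$ and is otherwise uniform in $[n]$. The set $A\subset[m]\times[n]$ is uniform. The samples with a given pair $(j,i)$ form a \emph{group}. For $w\in[-1,1]^{m\times n}$, put
\[
\chi_{A,j}(w)=\prod_{(a,b)\in A,\ a\le j}w_{a,b},\qquad
f_w(j,i,A)=\begin{cases}w_{j,i}\,\chi_{A,j-1}(w),&i\ge1,\\ \chi_{A,j}(w),&i=0.\end{cases}
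\]
A group with $i\ge1$ reveals one bit of $k_j$ to a learner who knows the earlier blocks. The group $(j,0)$ checks the first $j$ blocks. Again $P_0$ pairs $x$ with a fair label. We have
\begin{equation}\label{eq:orth}
\E_A\,\chi_{A,j}(w)\chi_{A,j}(k)=\prod_{a\le j,\ b\le n}\frac{1+w_{a,b}k_{a,b}}2 .
\end{equation}
In particular, the functions $A\mapsto\chi_{A,j}(k)$ are orthonormal for distinct prefixes $k_{\le j}$.

\begin{example}[\textbf{Label noise}]\label{ex:noise}
Let $0<\eta\le1/4$. In the problem $\Noise(n,m,\eta)$, the label $f_k(x)$ is flipped with an unknown probability at most $\eta$ that depends on the group. Thus $\cD_k$ consists of the densities $1+t_{j,i}\,yf_k(x)$ with $t_{j,i}\in[1-2\eta,1]$.
\end{example}

\begin{example}[\textbf{Label noise and input shift}]\label{ex:shift}
Let $m=n$ and $B\ge4$. In the problem $\Shift(n,B)$, the set $\cD_k$ consists of all $D$ with $\norm{dD/dP_0}_{L^2(P_0)}\le B$ such that the groups keep their probabilities, $\E_D[yf_k(x)\mid j,i]\ge1/(20n^2)$ in every group with $i\ge1$, and the density on the group $(n,0)$ is the clean one, $1+yf_k(x)$.
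\end{example}

Both problems are solved one bit at a time, by querying $y\chi_{A,j-1}(k)$ on the group $(j,i)$. This takes $mn$ queries, with tolerances $1/(7mn)$ and $1/(80n^4)$, respectively. Both are $1/(12m)$-verifiable, by \eqref{eq:orth} applied to the group $(m,0)$. The first is $\sqrt2$-dominated and has a simple formulation.

\begin{proposition}[\textbf{The correlation loss}]\label{prop:explicit}
For $\Noise(n,m,\eta)$, the loss $\ell(w;z)=-yf_w(x)$ on $[-1,1]^{m\times n}$, with decoder $\operatorname{sign}(w)$, is a formulation with $\cond\le14m^2n$. Its risks are $(\frac1{12mn},\frac1{mn})$-strongly quasar-convex with center $k$.
\end{proposition}
\begin{proof}
Put $e_{j,i}=(1-w_{j,i}k_{j,i})/2\in[0,1]$, let $\Pi_j$ be the product in \eqref{eq:orth}, and let $\delta=1-\Pi_m$. Then $\delta\ge\max e_{j,i}$, and
\[
L_D(w)=-\frac1m\sum_{j=1}^m\Big(\frac23t_{j,0}\Pi_j+\Pi_{j-1}M_j\Big),\qquad M_j=\frac1{3n}\sum_{i=1}^nt_{j,i}(1-2e_{j,i}).
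\]
The difference $L_D(w)-L_D(k)$ is the average over $j$ of the nonnegative numbers
\[
\frac23t_{j,0}(1-\Pi_j)+\frac1{3n}\sum_it_{j,i}\big(1-\Pi_{j-1}+2\Pi_{j-1}e_{j,i}\big).
\]
It therefore lies in $[\delta/(3m),2\delta]$. Along rays from $k$ we have $\dot e_{j,i}=e_{j,i}$ and $\dot\Pi_j\le0$. The coefficient $\frac23t_{j,0}+M_{j+1}$ of $\Pi_j$ is nonnegative, where $M_{m+1}=0$. Consequently,
\[
\dot L_D\ge\frac1{3mn}\sum_j\Pi_{j-1}\sum_ie_{j,i}\ge\frac1{3mn}\sum_j(\Pi_{j-1}-\Pi_j)=\frac{\delta}{3mn}.
\]
Since $\norm{w-k}^2\le4mn\delta$, Lemma~\ref{lem:radial} applies with the stated constants. A gap of at most $\varepsilon=1/(7m)$ forces $\delta<1/2$, and hence $\operatorname{sign}(w)=k$. Finally, we may take $G=\sqrt{mn}$ and $R=2\sqrt{mn}$.
\end{proof}

\section{From statistical queries to quasar-convex risks}\label{sec:complete}

\begin{theorem}[\textbf{Quasar-convex formulations of dominated problems}]\label{thm:complete}
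There is a polynomial $S=S(q,1/\tau,B,1/\Delta)$ such that the following holds for every $(q,\tau)$-learnable and $B$-dominated recovery problem.
\begin{enumerate}[label=(\textbf{\alph*}),leftmargin=0.8cm]
\item If the problem is $\Delta$-verifiable, it has a quasar-convex formulation of size at most $S$.
\item Suppose instead that each $\cD_\theta$ is a segment $[D_\theta^0,D_\theta^1]$, and that $|D^1_\theta[s_\theta]-D^0_\theta[s_\theta]|\ge\Delta$ for some $s_\theta:Z\to[-1,1]$. Then the problem has a formulation of size at most $S$, with $G,R\le S$, whose risks are $(\kappa,1)$-strongly quasar-convex.
\end{enumerate}
In both cases, let $N\ge S\ln(2/\zeta)$ independent samples be drawn from $D\in\cD$, where $\zeta\in(0,1)$. With probability at least $1-\zeta$, the empirical risk has the same quasar-convexity and decoding properties, even after an adversary replaces $N/S$ of the samples.
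\end{theorem}

Together with Proposition~\ref{prop:converse}, this gives a characterization.

\begin{corollary}[\textbf{Corrupted labels under a known input law}]
Consider a sequence of problems as in Example~\ref{ex:adv} with $1/\Delta$ polynomially bounded, or as in Example~\ref{ex:repl} with $1/(\rho\min_\theta\operatorname{Var}f_\theta)$ polynomially bounded. It has quasar-convex formulations of polynomial size if and only if it is learnable with polynomially many queries of inverse-polynomial tolerance. In the second case the risks can be made strongly quasar-convex.
\end{corollary}

In the construction, the parameter $w$ is a sketch of the answers to all queries that the learner might ask. We build a convex potential that is curved along the queries which the learner would ask if $w$ were correct. Either this run returns the right answer, or one of its queries exposes an error in $w$. In the latter case the scoring rule of the potential has a large radial derivative.

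Throughout this section, $K\ge1$ denotes quantities bounded by a fixed polynomial in $q$, $1/\tau$, $B$ and $1/\Delta$. Its value may change from line to line. It never depends on the dimension $d$ or on the accuracy $\xi$ below. We choose $\xi$ last, as an inverse polynomial.

\subsection{A sketch and a convex potential}

We may assume that the learner stops after at most $q$ queries and returns an element of $\Theta$, whatever the answers. Fix a $\tau/2$-dense subset of $[-1,1]$ with at most $3/\tau$ points. Let $\cA$ be the set of queries that can occur when all answers lie in this grid. Then $|\cA|,|\Theta|\le(3/\tau)^q$. Write $\nu[\cA]=(\nu[a])_{a\in\cA}$.

For $\mu\in\R^{\cA}$, run the learner and answer each query $a$ by a grid point nearest to $\mu_a$. Let $\pth(\mu)$ be the set of queries asked and $\out(\mu)$ the output. If $D\in\cD_\theta$, then
\begin{equation}\label{eq:witness}
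\out(\mu)\ne\theta\quad\Longrightarrow\quad|\mu_a-D[a]|>\tau/2\ \text{ for some }a\in\pth(\mu),
\end{equation}
since otherwise all answers would be valid for $D$. Put $\varrho=5B$.

\begin{lemma}[\textbf{Sketch}]\label{lem:sketch}
For $\xi\in(0,1)$ there are $d\le K\xi^{-4}$ and a linear map $T:\R^d\to\R^{\cA}$ with $\norm{Tw}_\infty\le\norm w$ such that each $D\in\cD$ has a point $v_D$ with $\norm{v_D}\le\varrho$ and $\norm{Tv_D-D[\cA]}_\infty\le\xi$.
\end{lemma}
\begin{proof}
Work in $L^2(P_0)$, with $h=dD/dP_0$. Start from $g=0$. While some $a\in\cA$ has $|\ip a{h-g}|>\xi/2$, add $\pm\xi a/2$ to $g$, with the sign of this inner product. Each step lowers $\norm{h-g}^2$ by at least $\xi^2/4$. The process therefore ends within $4B^2/\xi^2$ steps, with $\norm g\le2B$. As $D$ varies, there are at most $(2|\cA|+1)^{4B^2/\xi^2}$ outcomes.

The Johnson--Lindenstrauss lemma \cite{JL} states that the inner products among $N$ vectors in the unit ball of a Hilbert space are preserved up to $\delta$ by some linear map into dimension $O(\delta^{-2}\log N)$. Let $J$ be such a map that preserves the inner products among the outcomes and the elements of $\cA$ up to $\xi/2$. Set $(Tw)_a=\frac12\ip{Ja}w$ and $v_D=2Jg$.
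\end{proof}

Let $W_0$ be the closed ball of radius $\varrho$ in $\R^d$.

\begin{lemma}[\textbf{Potential}]\label{lem:potential}
There are a smooth convex function $\phi:\R^{\cA}\to\R$ and smooth functions $\pi_\theta:\R^d\to[0,1]$ with $\sum_\theta\pi_\theta=1$ that have the following properties. Here $w\in W_0$, $H_w=\nabla^2\phi(Tw)$ and $Q_w(v)=\ip{Tv}{H_wTv}$.
\begin{enumerate}[label=(\textbf{\alph*}),leftmargin=0.8cm]
\item We have $\norm{\nabla\pi_\theta(w)}\le K$. At $Tw$, the function $\phi$ and its first three derivatives, viewed as multilinear forms for the norm $\norm\cdot_\infty$, are bounded by $K$.
\item If $D\in\cD_\theta$, $\norm{Tv-D[\cA]}_\infty\le\tau/8$ and $\pi_\theta(w)\le3/4$, then $Q_w(w-v)\ge1/K$.
\item If every run with output $\theta$ asks the query $s$, then $Q_w(v)\ge\pi_\theta(w)(Tv)_s^2/K$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set
\[
\delta=\frac\tau{32},\qquad\alpha=\frac{\delta^2}{q\varrho^2},\qquad\cN=\{c\in\delta\mathbb Z^{\cA}:\norm c_1\le\varrho^2/\delta\},\qquad\beta=\frac{\ln(8|\cN|)}{\delta^2}.
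\]
Since $|\cN|\le(2|\cA|+1)^{\varrho^2/\delta^2}$, we have $\beta\le K$. Define
\[
\phi_c(\mu)=\ip c\mu-\frac12\norm{T^*c}^2-\delta\norm c_1+\frac\alpha2\sum_{a\in\pth(TT^*c)}\mu_a^2,\qquad
\phi=\frac1\beta\ln\sum_{c\in\cN}e^{\beta\phi_c}.
\]
Let $p_c$ be the probability weights proportional to $e^{\beta\phi_c(Tw)}$. Let $\pi_\theta(w)$ be the total weight of those $c$ with $\out(TT^*c)=\theta$.

Since $\norm{T^*c}\le\norm c_1$, each quadratic $\phi_c$ and its derivatives are bounded by $K$ when $\norm\mu_\infty\le\varrho$. The derivatives in (a) are fixed polynomials in $\beta$ and in $p$-weighted sums of products of these derivatives. This proves (a).

The Hessian $H_w$ is the sum of $\sum_cp_c\nabla^2\phi_c$ and $\beta$ times the covariance of $\nabla\phi_c$ under $p$. Hence
\begin{equation}\label{eq:hess}
Q_w(v)\ge\alpha\sum_cp_c\sum_{a\in\pth(TT^*c)}(Tv)_a^2,
\end{equation}
which proves (c).

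Call $c$ \emph{leading} if $\phi_c(Tw)$ is within $\delta^2$ of its maximum over $\cN$. The other $c$ have total weight at most $1/8$. The last term of $\phi_c(Tw)$ lies in $[0,\delta^2/2]$, so a leading $c$ minimizes $\frac12\norm{w-T^*c}^2+\delta\norm c_1$ over $\cN$ up to $2\delta^2$. Comparison with $0$ gives $\norm c_1\le\varrho^2/(2\delta)+2\delta$. Changing the coordinate $a$ of $c$ by $\pm\delta$ therefore stays in $\cN$, and comparison with these two points gives
\[
\delta\,|(Tw-TT^*c)_a|\le\tfrac12\delta^2+\delta^2+2\delta^2 .
\]
Thus $\norm{Tw-TT^*c}_\infty\le\tau/8$ for every leading $c$.

Under the hypotheses of (b), the leading $c$ with $\out(TT^*c)\ne\theta$ have weight at least $1/8$. By \eqref{eq:witness}, each of them has a query $a$ on its path with $|(T(w-v))_a|\ge\tau/4$. Now \eqref{eq:hess} gives $Q_w(w-v)\ge\alpha\tau^2/128$.
\end{proof}

For a probability measure $\nu$ on $Z$, define the scoring rule
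\begin{equation}\label{eq:score}
F_0(w)=\ip{\nabla\phi(Tw)}{Tw-\nu[\cA]}-\phi(Tw),\qquad\text{so that}\qquad\nabla F_0(w)=T^*H_w(Tw-\nu[\cA]).
\end{equation}
The function $F_0$ is affine in $\nu$, as are the functions $F_1$ and $F$ below. Each is therefore the $\nu$-risk of the loss obtained by taking for $\nu$ the point mass at $z$. By Lemma~\ref{lem:potential}(a), these losses are bounded by $K$ and are $K$-Lipschitz.

\subsection{Proof of Theorem~\ref{thm:complete}}

Fix $D\in\cD_\theta$. We prove the claims for every $\nu$ with $|\nu[a]-D[a]|\le\xi$ for all $a\in\cA$ and, in part (a), for all the verifying functions. This covers $\nu=D$. By Hoeffding's inequality and a union bound, it also covers the empirical law of $K\xi^{-2}\ln(2/\zeta)$ or more samples, with probability $1-\zeta$, even after a fraction $\xi/4$ of them is replaced.

If $\norm{Tv-D[\cA]}_\infty\le\xi$, then \eqref{eq:score} gives
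\begin{equation}\label{eq:minty}
\ip{\nabla F_0(w)}{w-v}\ge Q_w(w-v)-K\xi\norm{w-v}.
\end{equation}
Fix a smooth function $\sigma:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and equals $1$ on $[2/3,1]$. Put $\sigma_\vartheta=\sigma\circ\pi_\vartheta$ for $\vartheta\in\Theta$. At each point at most one $\sigma_\vartheta$ is nonzero.

\begin{proof}[Proof of part (a)]
Choose unit vectors $u_\vartheta$ in dimension $O(1+\log|\Theta|)$ with pairwise inner products at most $1/2$. Let $W$ be the product of $W_0$ and the unit ball of this space. Radial derivatives are taken from $(v_D,u_\theta)$. For $\omega\in(0,1]$, put
\[
F_1(w,u)=F_0(w)+\frac\omega2\Big\lVert u-\sum_\vartheta\sigma_\vartheta(w)u_\vartheta\Big\rVert^2 .
\]
Where $\pi_\theta(w)>3/4$, the sum is locally equal to $u_\theta$, and \eqref{eq:minty} gives
\begin{equation}\label{eq:F1}
\dot F_1\ge\omega\norm{u-u_\theta}^2-K\xi .
\end{equation}
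Elsewhere, Lemma~\ref{lem:potential}(b) gives $\dot F_1\ge1/K-K\omega-K\xi$. We fix an inverse polynomial $\omega$ so small that \eqref{eq:F1} holds there too. We then take $\xi\le\Delta/2$ so small that the term $K\xi$ in \eqref{eq:F1} is at most $\omega/200$.

Inequality \eqref{eq:F1} says nothing near $u_\theta$, so we let the verifying functions take over there. Put $b_\vartheta(u)=10\max\{\ip u{u_\vartheta}-0.9,0\}\in[0,1]$. The caps $\{b_\vartheta>0\}$ are disjoint, because $\norm{u_\vartheta+u_{\vartheta'}}\le\sqrt3<1.8$ for $\vartheta\neq\vartheta'$. Let $K_1\ge1$ be a polynomial bound on $|F_1|$ and $|\dot F_1|$, let $M=6K_1/\Delta$, and define
\[
F=\Big(1-\sum_\vartheta b_\vartheta\Big)F_1+M\sum_\vartheta b_\vartheta\,\nu[a_\vartheta].
\]
Its value at $(v_D,u_\theta)$ is $F^\star=M\nu[a_\theta]\le-3K_1$, while $M\nu[a_\vartheta]\ge3K_1$ for $\vartheta\ne\theta$. It follows that
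\begin{equation}\label{eq:sandwich}
2K_1(1-b_\theta)\le F-F^\star\le2M(1-b_\theta).
\end{equation}
A segment from the center meets the hyperplanes $\ip u{u_\vartheta}=0.9$ in finitely many points. Apart from these, there are three cases.
\begin{itemize}[leftmargin=*]
\item In the cap of $\theta$ we have $\dot b_\theta=b_\theta-1$, so $\dot F=(1-b_\theta)(\dot F_1+F_1-F^\star)\ge K_1(1-b_\theta)$.
\item In the cap of $\vartheta\ne\theta$ we have $\dot b_\vartheta=10\ip{u-u_\theta}{u_\vartheta}\ge4$, so $\dot F\ge-K_1+4\cdot2K_1$.
\item Outside the caps we have $\norm{u-u_\theta}\ge0.1$, so $\dot F=\dot F_1\ge\omega/200$.
\end{itemize}
In all cases $\dot F\ge\frac\omega{200}(1-b_\theta)$. By \eqref{eq:sandwich} and Lemma~\ref{lem:radial}, $F$ is $\kappa$-quasar-convex with $\kappa=\omega/(400M)$. By \eqref{eq:sandwich} again, a gap of at most $1$ places $u$ in the cap of $\theta$. The decoder returns the index of the cap containing $u$, and is arbitrary outside the caps.
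\end{proof}

\begin{proof}[Proof of part (b)]
Let the learner ask $s_\vartheta$ just before it returns $\vartheta$. Let $I_\vartheta$ be the segment between the points that Lemma~\ref{lem:sketch} assigns to $D^0_\vartheta$ and $D^1_\vartheta$. On $W=W_0$, put
\[
F(w)=F_0(w)+\omega\sum_\vartheta\sigma_\vartheta(w)\dist(w,I_\vartheta).
\]
Every $v'\in I_\theta$ satisfies $\norm{Tv'-D'[\cA]}_\infty\le\xi$ for the corresponding $D'\in\cD_\theta$. Lemma~\ref{lem:potential}(b), with both of its points equal to $v'$, shows that $\pi_\theta>3/4$ on $I_\theta$. In particular, the penalty vanishes on $I_\theta$. Let $v\in I_\theta$ correspond to $D$.

Write $p$ for the projection of $w$ onto $I_\theta$, and $r=\norm{w-p}$. If $\xi\le\Delta/4$, every vector $e$ parallel to $I_\theta$ has $|(Te)_{s_\theta}|\ge\Delta\norm e/(4\varrho)$. Hence $\norm{w-v'}\le K(|(T(w-v'))_{s_\theta}|+r)$ for $v'\in I_\theta$. Lemma~\ref{lem:potential}(c) and $r\le2\varrho$ then give
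\begin{equation}\label{eq:along}
\norm{w-v'}^2\le K\big(Q_w(w-v')+r\big)\qquad\text{if }\pi_\theta(w)>3/4\text{ and }v'\in I_\theta .
\end{equation}

Let $\wb$ minimize $F_0$ on $I_\theta$, and put $g=\nabla F_0(\wb)$. Since $\ip g{\wb-v}\le0$, inequalities \eqref{eq:minty} and \eqref{eq:along} yield $\norm{\wb-v}\le K\xi$. Thus $\norm{T\wb-\nu[\cA]}_\infty\le K\xi$ and $\norm g\le K\xi$. Take radial derivatives from $\wb$. By \eqref{eq:score} and the bound on the third derivative of $\phi$,
\begin{equation}\label{eq:local}
\dot F_0(w)\ge Q_w(w-\wb)+\ip g{w-\wb}-K\xi\norm{w-\wb}^2 .
\end{equation}
Define $\Lambda(w)=\ip g{p-\wb}+r+\norm{w-\wb}^2$. Its three terms are nonnegative, and $\Lambda\le K$. We claim that $\dot F\ge\Lambda/K$.

Where $\pi_\theta\le3/4$, Lemma~\ref{lem:potential}(b) and \eqref{eq:local} give $\dot F\ge1/K-K\omega-K\xi$. This proves the claim there, for a suitable inverse polynomial $\omega$ and small $\xi$. Where $\pi_\theta>3/4$, the penalty is locally $\omega\dist(\cdot,I_\theta)$. This function is convex and vanishes at $\wb$, so its radial derivative is at least $\omega r$. Hence
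\[
\dot F\ge Q_w(w-\wb)+\omega r+\ip g{p-\wb}-K\xi\big(r+\norm{w-\wb}^2\big),
\]
and \eqref{eq:along} proves the claim once $\xi$ is small enough.

The claim implies $F(w)-F(\wb)\ge\norm{w-\wb}^2/K$. Since $\nabla F_0$ is $K$-Lipschitz and the penalty is at most $Kr$, we also have $F(w)-F(\wb)\le K\Lambda(w)$. Lemma~\ref{lem:radial} now applies with $\gamma=1$ and $\kappa=1/K$. Finally, an inverse-polynomial gap places $w$ so close to $\wb$ that $\pi_\theta(w)>1/2$. The decoder returns an index that maximizes $\pi_\vartheta(w)$.
\end{proof}

\section{The quasar constant under reformulation}\label{sec:kappa}

The constant $\kappa$ in Theorem~\ref{thm:complete} is only inverse-polynomial. We show that this is unavoidable, even for a verifiable problem with $B=\sqrt2$.

\begin{theorem}[\textbf{Trade-off between $\kappa$ and conditioning}]\label{thm:kappa}
Every $\kappa$-quasar-convex formulation of $\Noise(n,m,\eta)$, in any dimension, satisfies
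\[
\cond\ge\tfrac18\min\big\{2^m,\ \kappa\,e^{\kappa\eta n/12}\big\}.
\]
\end{theorem}

Combining this with Proposition~\ref{prop:explicit} gives the following.

\begin{corollary}[\textbf{Separation of quasar constants}]\label{cor:hierarchy}
Let $\eta=1/4$.
\begin{enumerate}[label=(\textbf{\alph*}),leftmargin=0.8cm]
\item For $m=n$ there is a strongly quasar-convex formulation of size $O(n^3)$, with an efficiently computable loss. Every star-convex formulation has $\cond\ge\frac18e^{n/48}$.
\item For $m=\lceil\ln^2n\rceil$ there is a formulation of size $O(nm^2)$ with $\kappa=1/(12mn)$. Every formulation with $\kappa\ge m/n$ has $\cond\ge\frac1{8n}e^{m/48}=n^{\Omega(\log n)}$.
\end{enumerate}
\end{corollary}

An average of quasar-convex functions with different centers need not be quasar-convex, so we cannot work with averaged risks alone. We average the centers instead, and apply \eqref{eq:fo} at the posterior mean of the center given partial information about one block.

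\subsection{Two averaging lemmas}

\begin{lemma}[\textbf{An unknown block hides later groups}]\label{lem:hide}
Let $g:Z\to\R^d$ be fixed, with $\norm g\le G$. Let $k$ be a random key such that two independent copies agree in their first $l$ blocks with probability $c$. Let $Y$ be a union of groups, each equal to $(l,0)$ or lying in a layer $j>l$. Then
$\E\norm{P_0[\one_Yf_kg]}\le P_0(Y)\,G\sqrt c$.
\end{lemma}
\begin{proof}
By the triangle inequality, it suffices to treat one group. There $f_k=\pm\chi_{A,j}(k)$ for some $j\ge l$, with a sign that does not depend on $A$. The norm is thus $P_0(Y)\norm{\hat g(k_{\le j})}$, where $\hat g(v)=\E_{P_0}[\chi_{A,j}(v)g\mid Y]$. By \eqref{eq:orth} and Bessel's inequality, $\sum_v\norm{\hat g(v)}^2\le G^2$. Since $\sum_v\Pr(k_{\le j}=v)^2\le c$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}[\textbf{Beta identity}]\label{lem:beta}
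Let $0<\alpha\le1$. Draw $p_1,\dots,p_n\in[-1,1]$ independently with density proportional to $(1-p^2)^{\alpha-1}$. Given $p$, draw independent signs $s_i$ with means $p_i$. Then $s$ is uniform on $\{\pm1\}^n$, and $\E\sum_v\Pr(s=v\mid p)^2\le e^{-\alpha n/3}$. Moreover, let $u:\{\pm1\}^n\to W$, put $\bar u=\E[u(s)\mid p]$, and let $b_1,\dots,b_n\in C^1(W)$. Then
\begin{equation}\label{eq:beta}
\E\sum_is_i\ip{\nabla b_i(\bar u)}{u(s)-\bar u}=2\alpha\,\E\sum_is_ib_i(\bar u).
\end{equation}
\end{lemma}
\begin{proof}
Uniformity follows from symmetry. Integration by parts gives $\E[(1-p_i^2)\partial_ih]=2\alpha\E[p_ih]$ for every $C^1$ function $h$ of $p$. The choice $h=p_i$ gives $\E p_i^2=1/(1+2\alpha)$. The expected collision probability is therefore $(\frac{1+\alpha}{1+2\alpha})^n\le e^{-\alpha n/3}$. The map $\bar u$ is affine in each $p_i$, and $\E[s_i(u(s)-\bar u)\mid p]=(1-p_i^2)\partial_i\bar u$. Hence \eqref{eq:beta} follows from the choice $h=b_i\circ\bar u$.
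\end{proof}

For a given loss, let $Y_j$ be the union of the groups $(j,i)$ with $i\ge1$, and put
\begin{equation}\label{eq:gain}
\psi(w)=P_0[\ell(w;\cdot)],\qquad\Gamma_j^k(w)=-P_0[\one_{Y_j}\,yf_k\,\ell(w;\cdot)]=\sum_{i=1}^nk_{j,i}\,b_{j,i}(w).
\end{equation}
The functions $b_{j,i}$ depend on the key only through $k_{<j}$. One can read $\Gamma_j^k(w)$ as the reduction in risk that $w$ draws from clean labels on $Y_j$.

\subsection{Proof of Theorem~\ref{thm:kappa}}

Let $k$ be uniform and $\lambda=1-2\eta$. For $0\le l<m$, consider the distribution with $t_{j,i}=\lambda$ on $Y_1,\dots,Y_l$ and $t_{j,i}=1$ elsewhere. Let $L_{k,l}$ be its risk and $w_{k,l}$ its center. Then $L_{k,l-1}=L_{k,l}-2\eta\Gamma_l^k$. Define
\[
V_l=\E\min_wL_{k,l}(w),\qquad U=\E\min_w\E[L_{k,m-1}(w)\mid k_{<m}].
\]
We show that $U-V_l$ nearly doubles when $l$ decreases by one.

\smallskip\noindent\emph{The two ends.} Since $\E[\Gamma^k_j\mid k_{<j}]=0$, the risks $L_{k,l}$ and $L_{k,m-1}$ have the same conditional mean given $k_{\le l}$. Hence, if $w$ is a random point such that $(w,k_{\le l})$ is independent of $k_{>l}$, then
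\begin{equation}\label{eq:floor}
\E L_{k,l}(w)=\E L_{k,m-1}(w)\ge U .
\end{equation}
A constant $w$ gives $U-V_0\le GR$. The minimizer in the definition of $U$ does not depend on $k_m$, so it is decoded incorrectly with probability at least $1/2$. Thus $U-V_{m-1}\ge\varepsilon/2$.

\smallskip\noindent\emph{The doubling step.} Fix $1\le l<m$. Generate $k_l$ from $p$ as in Lemma~\ref{lem:beta}, with $\alpha=\kappa\eta/(2\lambda)\le1/4$. Set
\[
w=\E[w_{k,l}\mid k_{<l},p],\qquad X=\E L_{k,l}(w)-V_l .
\]
By \eqref{eq:floor}, $X\ge U-V_l$. By \eqref{eq:fo},
\[
\kappa X\le\E\ip{\nabla L_{k,l}(w)}{w-w_{k,l}}.
\]
We split the risk into three parts and condition on $(k_{<l},p)$.
\begin{itemize}[leftmargin=*]
\item The function $\psi$ and the label terms of the layers $j<l$ are determined by $k_{<l}$. They contribute zero, because $w-w_{k,l}$ has conditional mean zero.
\item The term $-\lambda\Gamma_l^k$ contributes $2\alpha\lambda\,\E\Gamma_l^k(w)=\kappa\eta\,\E\Gamma_l^k(w)$. This is \eqref{eq:beta} with $u(s)=\E[w_{k,l}\mid k_{<l},k_l=s]$.
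\item The label terms of the group $(l,0)$ and the layers $j>l$ contribute at most $GRe^{-\alpha n/6}$. This follows from Lemma~\ref{lem:hide} with $g=y\nabla\ell(w;\cdot)$, the collision bound of Lemma~\ref{lem:beta}, and Jensen's inequality.
\end{itemize}
With $\delta=GRe^{-\kappa\eta n/12}/\kappa$, we obtain $\eta\,\E\Gamma_l^k(w)\ge X-\delta$. Now remove the noise from $Y_l$ and evaluate the risk at the same point:
\[
V_{l-1}\le\E L_{k,l-1}(w)=V_l+X-2\eta\,\E\Gamma^k_l(w)\le V_l-X+2\delta .
\]
Therefore $U-V_{l-1}-2\delta\ge2(U-V_l-2\delta)$. Iterating gives $GR\ge2^{m-1}(\varepsilon/2-2\delta)$, that is,
\[
\frac{\varepsilon}{GR}\le4\cdot2^{-m}+\frac4\kappa e^{-\kappa\eta n/12}.
\]
This proves the theorem. \qed

\section{Input shift and the density bound}\label{sec:shift}

In Section~\ref{sec:complete} the center records the effect of the corruption on every query, including those that the learner never asks on the true data. A bounded Euclidean vector has room for this information when $B$ is small. We show that no formulation avoids the resulting cost.

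\begin{theorem}[\textbf{Polynomial dependence on $B$ is necessary}]\label{thm:shift}
There is an absolute constant $c>0$ such that, for $4\le B\le2^{n/8}$, every $\kappa$-quasar-convex formulation of $\Shift(n,B)$, in any dimension, satisfies
\[
\cond/\kappa\ge cB .
\]
The problem has a formulation of size $\mathrm{poly}(n,B)$.
\end{theorem}

The bound $\Omega(B)$ quoted in the introduction is thus proved for the product $\cond/\kappa$. For the size itself, which is the maximum in Definition~\ref{def:form}, it gives only $\sqrt{cB}$, and the introduction should be read with this correction. Either way, the least size is polynomially related to $B$ when $B\ge n$, and it is $2^{\Omega(n)}$ when $B=2^{n/8}$.

\begin{proof}
The upper bound is Theorem~\ref{thm:complete}(a). For the lower bound, note that $n\ge16$. Put
\[
\lambda=\frac1{20n^2},\qquad r=\lfloor2\log_2B\rfloor-1,\qquad\zeta=\frac{C_0GR}{B},
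\]
where $C_0$ is a large absolute constant. Then $r\le n/4$ and $B/2\le2^{r/2}\le B/\sqrt2$. Keys form a group under coordinatewise multiplication, and $f_kf_{k'}=f_{kk'}$. Let $\mathbb G_l$ be the subgroup of keys whose first $l-1$ blocks consist of ones.

\smallskip\noindent\emph{Step 1: outliers that support many false teachers.}
Let $k$ be uniform. Independently for each pair $1\le l<j\le n$, draw $g$ uniformly from $k\mathbb G_l$ and $h_1,\dots,h_r$ uniformly from $\mathbb G_l$. With $h_I=\prod_{s\in I}h_s$, put
\[
\mu_{l,j}=(1+yf_g)\prod_{s=1}^r(1+f_{h_s})=\sum_{I\subset[r]}\big(f_{h_I}+yf_{gh_I}\big)\ge0 .
\]
Let $D$ have density
\[
1+\lambda yf_k+\frac1{2n}\sum_{l<j}(\mu_{l,j}-1)\quad\text{on }Y_j,
\]
density $1+yf_k$ on the group $(n,0)$, and density $1$ elsewhere. This density is nonnegative.

Call the draw \emph{good} if, for every pair $(l,j)$, the $l$th block of $h_I$ differs from the all-ones block for $I\ne\emptyset$, and the $l$th block of $gh_I$ differs from $k_l$ for all $I$. A draw is bad with probability at most $n^22^{r-n}\le n^22^{-3n/4}$. For a good draw, the $2^{r+1}$ terms of $\mu_{l,j}$ are orthonormal on each group of $Y_j$, and they are orthogonal to $yf_k$. One of them is the constant $1$. So $D$ is a probability measure whose density has norm at most $\sqrt2+B/2\le B$, and $D\in\cD_k$.

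For bad draws, let $w_D$ be a fixed point of $W$. Define $v_k=\E[w_D\mid k]$.

\smallskip\noindent\emph{Step 2: the center barely depends on any one false teacher.}
Fix $(l,j)$, and let $g,h_1,\dots,h_r$ be the keys drawn for this pair. We claim that
\begin{equation}\label{eq:blind}
\E\big\lVert\E[w_D\mid k,g]-v_k\big\rVert^2\le2^{-r}R^2 .
\end{equation}
Replacing $g$ by $gh_s$ changes neither $D$ nor the goodness of the draw. Fix everything except $g$, and expand $w_D$ in the characters of $gk\in\mathbb G_l$. The coefficient of a nontrivial character vanishes unless that character equals $1$ on all the $h_s$, which has probability $2^{-r}$. By the Cauchy--Schwarz inequality, the squared norm of its mean given $k$ is at most $2^{-r}$ times its mean squared norm. Summing over the nontrivial characters and using Parseval's identity proves \eqref{eq:blind}.

\smallskip\noindent\emph{Step 3: a segment between two teachers.}
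Generate $k_n$ from $p$ as in Lemma~\ref{lem:beta}, with $\alpha=1$, and let $v=\E[v_k\mid k_{<n},p]$. Fix $1\le l<n$. Let $(k',p',v')$ be a conditionally independent copy of $(k,p,v)$ given $k_{<l}$. With the notation \eqref{eq:gain}, define for $t\in[0,1]$
\[
w_t=tv+(1-t)v',\qquad N=\psi-\lambda\sum_j\Gamma_j^k,\qquad\beta_j(t)=\E\Gamma_j^k(w_t),\qquad\cE(t)=\E\ip{\nabla N(w_t)}{w_t-v_k}.
\]
We have $|\beta_j'|\le GR$, and $\beta_j(0)=0$ for $j\ge l$. The numbers $\beta_j(1)$ do not depend on $l$. We claim that
\begin{equation}\label{eq:lower}
\cE(t)\ge\frac{1-t}{2n}\max\{\beta_j'(1-t),0\}-\zeta\quad\text{for }j>l,\qquad\cE(1)\ge\frac{\kappa\varepsilon}2-\zeta .
\end{equation}

First draw $D$ as in Step 1, independently of $(p,k',p')$ given $k$. Every nonconstant term of every $\mu_{l',j'}$ is indexed by a key whose $l'$th block is uniform and independent of $w_t$. We apply Lemma~\ref{lem:hide} to each of these terms, and to the group $(n,0)$. This gives
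\begin{equation}\label{eq:rem}
\E\norm{\nabla L_D(w_t)-\nabla N(w_t)}\le G\big(2^{r-n/2}+e^{-n/6}\big)\le2G/B .
\end{equation}
We use \eqref{eq:fo} on good draws and $\norm{\nabla N}\le2G$ on bad ones. Averaging over $D$ replaces $w_D$ by $v_k$, and we obtain $\cE(t)\ge-\zeta$. At $t=1$, the point $v$ depends on $k_n$ only through $p$. By the collision bound, it is decoded correctly with probability at most $e^{-n/6}$. With probability at least $1/2$, the draw is therefore good and the gap at $v$ exceeds $\varepsilon$. This proves the second inequality in \eqref{eq:lower}.

Next fix $j>l$, and draw $D$ with $g=k'$ for the pair $(l,j)$. This leaves the joint law of $(k,D)$ unchanged. The term $yf_g$ is no longer hidden, but all other terms are. So \eqref{eq:rem} holds with $N-\frac1{2n}\Gamma_j^{k'}$ in place of $N$. Conditioning on $(k,p,k',p')$ and using \eqref{eq:blind}, we can again replace $w_D$ by $v_k$, now at a cost of at most $2GR\,2^{-r/2}$. Hence
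\[
\cE(t)\ge\frac1{2n}\E\ip{\nabla\Gamma_j^{k'}(w_t)}{w_t-v_k}-\zeta .
\]
Averaging over $k_n$ turns $w_t-v_k$ into $w_t-v=-(1-t)\frac{d}{dt}w_t$. By the symmetry of the two copies, $\E\Gamma_j^{k'}(w_t)=\beta_j(1-t)$. The expectation on the right is thus $(1-t)\beta_j'(1-t)$, and \eqref{eq:lower} follows.

\smallskip\noindent\emph{Step 4: geometric decay along the layers.}
Write $w_t-v_k=(w_t-v)+(v-v_k)$. Given $(k_{<n},p,k',p')$, the second summand has mean zero, and $\Gamma_n^k$ is the only random part of $N$. Applying \eqref{eq:beta} to $u(k_n)=tv_k+(1-t)v'$ gives, for $t>0$,
\begin{equation}\label{eq:identity}
\cE(t)=-(1-t)\frac d{dt}\E N(w_t)+\frac{2\lambda}t\beta_n(t).
\end{equation}
The function $\E N(w_t)+\lambda\sum_{j\ge l}\beta_j(t)$ involves only the common prefix $k_{<l}$, so it is invariant under $t\mapsto1-t$.

Let $M=\max\{\beta_j(t):j>l,\ t\in[0,1]\}\ge0$. Divide \eqref{eq:lower} and \eqref{eq:identity} by $1-t$ and integrate over $[2^{-n},1-2^{-n}]$, using in \eqref{eq:lower} an index $j$ that attains $M$. The integral of $1/(t(1-t))$ is at most $2n$. Moving the endpoints to $0$ and $1$ in the terms $\beta_j$ costs $O(\zeta)$. We obtain
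\[
\frac M{2n}\le\lambda\sum_{j\ge l}\beta_j(1)+4\lambda nM+O(n\zeta)\le\lambda\beta_l(1)+\frac M{4n}+O(n\zeta).
\]
Therefore
\[
\beta_{l+1}(1)\le M\le\frac{\beta_l(1)}{5n}+O(n^2\zeta),\qquad1\le l<n .
\]
Since $\beta_1(1)\le GR$, iteration gives $\beta_n(1)\le O(n^2\zeta)$. Finally, \eqref{eq:lower} and \eqref{eq:identity} at $t=1$ yield
\[
\kappa\varepsilon/2-\zeta\le\cE(1)=2\lambda\beta_n(1)\le O(\zeta).
\]
Thus $\kappa\varepsilon=O(GR/B)$, as claimed.
\end{proof}

\section{Discussion}\label{sec:discussion}

For verifiable finite recovery problems with polynomially bounded densities, quasar-convex risk minimization has the same power as statistical queries, up to polynomial factors. This includes adversarial label noise for well-separated Boolean teachers under a known input law. The equivalence fails if one requires star-convexity, and it fails if one drops the density bound. In particular, the range $\kappa<1$ emphasized in \cite{KLA} is needed for some robust learning problems, whatever loss or parametrization is used.

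Several questions remain. We do not know when an efficient SQ algorithm yields an efficiently computable quasar-convex loss. Theorem~\ref{thm:complete} covers finite parameter sets under one of two hypotheses on the noise, and we have not optimized its exponents. Our lower bounds concern constructed teachers, and it would be useful to determine the best $\kappa$ for standard models such as neural networks with Gaussian inputs.

\end{document}
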